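# Sharp Second-Order Bounds for Regularization-Based Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness regularizers in reinforcement learning are justified by bounds on the gap between nominal and worst-case returns. Andam, Bentahar and Hedabou bound this gap by the Radial objective plus a total variation penalty, which is of first order in the attack budget. In this paper, we prove a two-sided bound whose penalty is the average squared Hellinger distance, which is of second order. Its coefficient is $2\sqrt{\gamma}\,\sigma(1-\gamma)^{-3/2}+e\gamma\xi(1-\gamma)^{-2}$, where $\sigma$ is the range of the advantage and $\xi$ is the largest expected advantage of the perturbed policy in absolute value. We show that the constants $2$ and $e$ are both optimal, and that no second-order divergence can improve on the Hellinger distance by more than a constant factor. We also obtain optimal constants for the KL penalty. The bounds hold for any pair of policies, so they apply to trust-region methods as well. Finally, we derive surrogates for robustness constraints that do not require an optimal adversary.

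## 1 Introduction

An adversary that slightly alters the observations of a trained agent can remove much of its return. Regularization-based defenses respond by adding a loss term computed on unperturbed trajectories. SA-Reg [21] penalizes the divergence between the nominal policy $\pi$ and the worst-case policy $\pi^{\mathrm{wc}}$. Radial [15] penalizes the advantage lost under perturbation, and WocaR-RL [12] uses a worst-case critic.

Andam, Bentahar and Hedabou [2] recently related all three to the gap $J(\pi)-J(\pi^{\mathrm{wc}})$. Their central bound is the Radial objective plus a multiple of the average total variation distance. That penalty is always at least $\gamma/(1-\gamma)$ times the Radial term, however small the attack. The bound therefore cannot tell whether the Radial term approximates the gap. It also involves the KL divergence used in practice only through a square root.

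We determine how large the penalty has to be. Our starting point is a sharp inequality for the change in the state distribution between two policies. Applied to the expected advantage, it shows that the Radial term equals the gap up to a second-order error.

Our contributions are the following:

- We bound the error of the Radial term linearly in the average squared Hellinger distance, and likewise in the average KL divergence (Theorem 3). For small attacks, the horizon factor is $(1-\gamma)^{-3/2}$. The best earlier bound of this form that we know needs the KL divergence and has factor $(1-\gamma)^{-2}$.
- For $\gamma\ge0.95$, we improve the bound of [2] state by state, with the same coefficient (Theorem 4). We also give a version that depends only on the reward range (Theorem 5).
- We prove that all four numerical constants in Theorem 3 are optimal (Theorem 6), and that the Hellinger distance is essentially the smallest possible penalty (Proposition 1).

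## 2 Background and Related Work

### 2.1 Preliminaries

#### 2.1.1 Markov decision processes

We consider an MDP $(\mathcal S,\mathcal A,R,P,\rho_0,\gamma)$ with $\gamma\in(0,1)$. A policy $\pi$ has discounted return $J(\pi)$, value functions $V^\pi,Q^\pi$, advantage $A^\pi=Q^\pi-V^\pi$, and state distribution $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(s_t=s)$. We write $\Gamma=\gamma/(1-\gamma)$.

We take $\mathcal S$ and $\mathcal A$ finite. The proofs of Theorems 2–5 carry over to measurable spaces with bounded rewards, using densities and suprema.

#### 2.1.2 State-adversarial MDPs

In an SA-MDP [21], an adversary is a map $h$ with $h(s)\in\mathcal B_\epsilon(s)=\{\tilde s\in\mathcal S:\|\tilde s-s\|_\infty\le\epsilon\}$. It turns $\pi$ into $\pi^h(\cdot|s)=\pi(\cdot|h(s))$. The worst-case policy $\pi^{\mathrm{wc}}$ is $\pi^h$ for an adversary that minimizes the return.

#### 2.1.3 Divergences

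Besides $D_{\mathrm{TV}}$ and $D_{\mathrm{KL}}$, we use the squared Hellinger distance $D_{\mathrm H}(p\|q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$. The following relations are standard:

$$
D_{\mathrm{TV}}^2\le D_{\mathrm H}\le\min\{2D_{\mathrm{TV}},\,D_{\mathrm{KL}}(p\|q),\,D_{\mathrm{KL}}(q\|p)\},\qquad D_{\mathrm{TV}}^2\le\tfrac12D_{\mathrm{KL}}.\tag{1}
$$

For policies $\pi,\pi'$, we write $D[s]=D(\pi(\cdot|s)\|\pi'(\cdot|s))$ and $\bar D=\mathbb E_{s\sim d^\pi}D[s]$.

#### 2.1.4 Policy performance bounds

Define

$$
\ell(s)=-\mathbb E_{a\sim\pi'}A^\pi(s,a),\qquad \xi=\max_s|\ell(s)|,\qquad \sigma=\max_{s,a,a'}\big(A^\pi(s,a)-A^\pi(s,a')\big),
$$

and $A_{\max}=\max_{s,a}|A^\pi(s,a)|$. Since $\mathbb E_{a\sim\pi}A^\pi(s,a)=0$,

$$
|\ell(s)|\le\sigma D_{\mathrm{TV}}[s],\qquad \xi\le A_{\max},\qquad\sigma\le2A_{\max}.\tag{2}
$$

For $\pi'=\pi^{\mathrm{wc}}$, the unclipped Radial objective is $\mathbb E_{d^\pi}\ell$. We study its error

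$$
\mathcal E(\pi,\pi')=J(\pi)-J(\pi')-\frac{\mathbb E_{d^\pi}\ell}{1-\gamma}=\frac{\mathbb E_{d^{\pi'}}\ell-\mathbb E_{d^\pi}\ell}{1-\gamma}.\tag{3}
$$

The second equality is the performance difference lemma [9], which states that $J(\pi)-J(\pi')=\mathbb E_{d^{\pi'}}\ell/(1-\gamma)$. The result that we improve reads as follows.

**Theorem 1** ([2, Theorem 3]). *With $\alpha^A=2\gamma A_{\max}/(1-\gamma)^2$,*

$$
\mathcal E(\pi,\pi^{\mathrm{wc}})\le\alpha^A\bar D_{\mathrm{TV}}.\tag{4}
$$

### 2.2 Related Work

Up to sign, $\mathcal E$ is also the surrogate error of trust-region methods. The strongest competing bounds come from that literature.

**Bounds with a maximum over states.** Schulman et al. [18] and Achiam et al. [1] prove, respectively,

$$
|\mathcal E|\le\frac{4\gamma A_{\max}}{(1-\gamma)^2}\max_sD_{\mathrm{TV}}[s]^2,\qquad|\mathcal E|\le\frac{2\gamma\xi}{(1-\gamma)^2}\bar D_{\mathrm{TV}}.\tag{5}
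$$

Theorem 1 follows from the second bound. Dai and Gluzman [4] refine that bound using an ergodicity coefficient. For a finite horizon $T$, Y. Li et al. [11] obtain a family of bounds that includes $\frac43T^{3/2}\max_sD_{\mathrm{KL}}[s]$. The exponent $3/2$ thus appears in their work, but it multiplies the maximum divergence. Qi et al. [16] give finite-horizon bounds in $\max_sD_{\mathrm{TV}}[s]^2$ and in the average total variation.

**Bounds linear in an average divergence.** For nonnegative rewards and $\pi'$ supported within $\pi$, Ghosh et al. [7] show that $J(\pi')-J(\pi)\ge\mathbb E_{d^\pi,\pi}[Q^\pi\log(\pi'/\pi)]/(1-\gamma)$; see also Vaswani et al. [20]. Writing $\log z=(z-1)-(z-1-\log z)$ and shaping the reward [14] turns this into

$$
|\mathcal E|\le\frac{\operatorname{span}(r_f)}{(1-\gamma)^2}\bar D_{\mathrm{KL}},\qquad r_f(s,a)=\mathbb E_{s'}[R(s,a,s')+\gamma f(s')-f(s)],\tag{6}
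$$

for any $f:\mathcal S\to\mathbb R$, where $\operatorname{span}=\max-\min$. We regard (6) as known, and as the closest earlier result. H. Li et al. [10] bound $|\mathcal E|$ linearly in the average reverse KL divergence, with a coefficient that grows at least like $(1-\gamma)^{-3}$.

**Change of measure.** Inequalities that pair a second moment with a divergence are known for the KL divergence [19], the $\chi^2$ divergence [13], and the Hellinger distance between trajectory laws [5]. The Hellinger distance also satisfies an approximate chain rule [8, 6]. Together, these tools give an inequality of the same shape as (7) below, with larger constants. We have not seen it applied to $\mathcal E$. To reach the optimal constants, we avoid the chain rule and construct a potential function, in the spirit of Burkholder's method [3].

## 3 Second-Order Bounds for Robust Regularization

We first control the change in the state distribution, and then turn to the three regularizers. All proofs are in Appendix B.

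### 3.1 Distribution Shift

**Theorem 2.** *Let $\pi,\pi'$ be any policies, let $b\ge0$, and let $g:\mathcal S\to(-\infty,b]$. With $v=\mathbb E_{d^\pi}g^2$,*

$$
\mathbb E_{d^{\pi'}}g-\mathbb E_{d^\pi}g\le2\sqrt{\Gamma v\bar D_{\mathrm H}}+e\,\Gamma b\,\bar D_{\mathrm H}.\tag{7}
$$

*If $\bar D_{\mathrm{KL}}<\infty$, then also*

$$
\mathbb E_{d^{\pi'}}g-\mathbb E_{d^\pi}g\le\sqrt{2\Gamma v\bar D_{\mathrm{KL}}}+\Gamma b\,\bar D_{\mathrm{KL}}.\tag{8}
$$

Inequality (8) is a Bernstein-type inequality of a familiar kind, and the work lies in (7). Neither assumes mixing, or that $d^\pi$ covers $d^{\pi'}$.

### 3.2 Radial

By (2), the second moment of $\ell$ is itself bounded by the average divergence. Taking $g=\pm\ell$ therefore removes the square roots and gives our main result.

**Theorem 3.** *For any policies $\pi$ and $\pi'$, in particular for $\pi'=\pi^{\mathrm{wc}}$,*

$$
\left|J(\pi)-J(\pi')+\frac1{1-\gamma}\,\mathbb E_{s\sim d^\pi,\,a\sim\pi'}A^\pi(s,a)\right|\le\min\big\{\alpha^{\mathrm H}\bar D_{\mathrm H},\ \alpha^{\mathrm{KL}}\bar D_{\mathrm{KL}}\big\},
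$$

*where*

$$
\alpha^{\mathrm H}=\frac{2\sqrt\gamma\,\sigma}{(1-\gamma)^{3/2}}+\frac{e\,\gamma\,\xi}{(1-\gamma)^2},\qquad\alpha^{\mathrm{KL}}=\frac{\sqrt\gamma\,\sigma}{(1-\gamma)^{3/2}}+\frac{\gamma\,\xi}{(1-\gamma)^2}.
$$

Since $\xi\le\sigma\max_sD_{\mathrm{TV}}[s]$, both coefficients are $O(\sigma(1-\gamma)^{-3/2})$ once $\max_sD_{\mathrm{TV}}[s]\le\sqrt{1-\gamma}$. For attacks of any size, (2) gives $\alpha^{\mathrm{KL}}\le\alpha^A$ when $\gamma\ge4/5$. The Hellinger bound stays finite when the KL divergence is infinite. By (1), it also holds with the reverse KL divergence.

As an illustration, take $\gamma=0.99$, $A_{\max}=1$, $\bar D_{\mathrm{KL}}=10^{-4}$ and $\max_sD_{\mathrm{KL}}[s]=10^{-2}$. Bounding the other quantities by (1) and (2) gives the following guarantees on $\mathcal E$.

| Schulman et al. (5) | Theorem 1 | Achiam et al. (5) | (6) with $f=V^\pi$ | Theorem 3 |
|---|---|---|---|---|
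| 198 | 140 | 19.8 | 2 | 0.34 |

Theorem 3 is not the smallest bound on every instance. When $D_{\mathrm H}$ is comparable to $D_{\mathrm{TV}}$, as for deterministic policies, a total variation bound can be smaller. The next result covers both regimes and is never worse than Theorem 1.

**Theorem 4.** *If $\gamma\ge0.95$, then for any policies $\pi$ and $\pi'$,*

$$
|\mathcal E(\pi,\pi')|\le\alpha^A\,\mathbb E_{s\sim d^\pi}\big[\min\{D_{\mathrm{TV}}[s],\,2D_{\mathrm H}[s]\}\big].
$$

### 3.3 SA-Reg and WocaR-RL

The SA-Reg bound of [2, Theorem 2] is $J(\pi)-J(\pi^{\mathrm{wc}})\le\alpha^R\bar D_{\mathrm{TV}}$, with $\alpha^R=2\max|R|/(1-\gamma)^2$. A coefficient based on rewards is useful when advantages are of order $1/(1-\gamma)$. For this regime, we show that (6) survives the replacement of the KL divergence by the Hellinger distance.

**Theorem 5.** *For any policies $\pi,\pi'$ and any $f:\mathcal S\to\mathbb R$,*

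$$
|\mathcal E(\pi,\pi')|\le\frac{4\operatorname{span}(r_f)}{(1-\gamma)^2}\,\bar D_{\mathrm H}.
$$

This is at most four times the bound (6), and it can be smaller by an unbounded factor. Taking $f=0$ and using (2), we obtain a bound in which $\alpha^R$ multiplies only a second-order term.

**Corollary 1.** *For any policy $\pi$,*

$$
J(\pi)-J(\pi^{\mathrm{wc}})\le\frac{\sigma}{1-\gamma}\bar D_{\mathrm{TV}}+4\alpha^R\bar D_{\mathrm H}.
$$

WocaR-RL needs no separate bound. Its worst-case advantage $A^\pi_{\mathrm{wc}}$ is the ordinary advantage of $\pi^{\mathrm{wc}}$. By the performance difference lemma, the gap $\Delta=J(\pi)-J(\pi^{\mathrm{wc}})$ therefore equals $\mathbb E_{d^\pi,\pi}[A^\pi_{\mathrm{wc}}]/(1-\gamma)$. Hence [2, Theorem 4] reads $\Delta\le-\Delta+2\alpha^R\bar D_{\mathrm{TV}}$, which is the SA-Reg bound again.

## 4 Surrogates for Robustness Constraints

The constrained formulation of [2] requires bounds that use states sampled from the current policy $\pi_k$. Because our penalty is linear in the divergence, the adversary can be optimized separately at each state. For a candidate policy $\pi$ and $\tilde s\in\mathcal B_\epsilon(s)$, let

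$$
a_\pi(s,\tilde s)=\mathbb E_{a\sim\pi(\cdot|\tilde s)}A^{\pi_k}(s,a),\qquad D_\pi(s,\tilde s)=D_{\mathrm H}\big(\pi_k(\cdot|s)\|\pi(\cdot|\tilde s)\big).
$$

Let $\alpha_\pi$ be $\alpha^{\mathrm H}$ with $\sigma$ computed for $\pi_k$ and $\xi=\max_{s,\,\tilde s\in\mathcal B_\epsilon(s)}|a_\pi(s,\tilde s)|$. Define

$$
\mathcal C^\pm(\pi)=\mathbb E_{s\sim d^{\pi_k}}\min_{\tilde s\in\mathcal B_\epsilon(s)}\left[\frac{a_\pi(s,\tilde s)}{1-\gamma}\pm\alpha_\pi D_\pi(s,\tilde s)\right].
$$

**Corollary 2.** *Let $\hat h(s)$ attain the minimum in $\mathcal C^+(\pi)$. Then*

$$
\mathcal C^-(\pi)\le J(\pi^{\mathrm{wc}})-J(\pi_k)\le J(\pi^{\hat h})-J(\pi_k)\le\mathcal C^+(\pi),
$$

*and $\mathcal C^+(\pi)-\mathcal C^-(\pi)\le2\alpha_\pi\mathbb E_{s\sim d^{\pi_k}}\max_{\tilde s\in\mathcal B_\epsilon(s)}D_\pi(s,\tilde s)$.*

Suppose that $\pi=\pi_k$ and that $\pi_k$ is Lipschitz in Hellinger distance, as a softmax policy with Lipschitz logits is. Then the width is $O(\epsilon^2)$. In particular, the one-step attack $\hat h$ is within $O(\epsilon^2)$ of optimal.

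### 4.1 Monotonic Improvement

Apply Corollary 2 to both $\pi$ and $\pi_k$. It follows that $J(\pi^{\mathrm{wc}})\ge J(\pi_k^{\mathrm{wc}})$ whenever $\mathcal C^-(\pi)\ge\mathcal C^+(\pi_k)$. At $\pi=\pi_k$, the slack in this condition is the second-order width above. The surrogate of [2, Theorem 5] instead carries a first-order total variation penalty.

### 4.2 Gap Tolerance

Apply Theorem 3 to $(\pi_k,\pi)$ and combine it with Corollary 2. The constraint $J(\pi)-J(\pi^{\mathrm{wc}})\le\Delta_{\max}$ then holds whenever

$$
\mathbb E_{s\sim d^{\pi_k}}\left[\frac{a_\pi(s,s)}{1-\gamma}+\alpha_\pi D_\pi(s,s)\right]-\mathcal C^-(\pi)\le\Delta_{\max}.
$$

Both guarantees assume exact advantages and expectations.

## 5 Optimality

### 5.1 The Constants

The constants in Theorem 3 cannot be lowered, even if $\pi'$ is required to be a worst-case policy.

**Theorem 6.** *Let $D$ be $D_{\mathrm H}$ or $D_{\mathrm{KL}}$, and let $c_1,c_2\ge0$. Consider the claim that*

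$$
\mathcal E(\pi,\pi^{\mathrm{wc}})\le\left(\frac{c_1\sqrt\gamma\,\sigma}{(1-\gamma)^{3/2}}+\frac{c_2\gamma\,\xi}{(1-\gamma)^2}\right)\bar D\tag{9}
$$

*for all finite SA-MDPs with discount $\gamma$ and all policies $\pi$.*

1. *If the claim holds for some $\gamma\in(1/2,1)$, then $c_1\ge2$ for $D_{\mathrm H}$ and $c_1\ge1$ for $D_{\mathrm{KL}}$.*
2. *If it holds for all $\gamma$ close to $1$, then $c_2\ge e$ for $D_{\mathrm H}$ and $c_2\ge1$ for $D_{\mathrm{KL}}$.*

On the instances used for part 1, Theorem 3 is asymptotically exact. In the same limit, each of (4), (5) and (6) is too large by a factor of at least $(1-\gamma)^{-1/2}$, for every choice of $f$. The instances used for part 2 also show that the constant $4$ in Theorem 5 cannot be lowered below $e$.

### 5.2 The Divergence

Let $D$ be a nonnegative function of two distributions on a common finite set. We call $D$ *second-order* if, for some $K>0$, it satisfies $D(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac{1+t}2))\le Kt^2$ for all $|t|\le\frac12$.

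**Proposition 1.** *Fix $\gamma$ and $\alpha>0$, and let $D$ be second-order. Suppose that $|\mathcal E(\pi,\pi')|\le\alpha\bar D$ for all pairs of policies in all finite MDPs with $|R|\le1$, where action sets may depend on the state. Then there is $c>0$ such that $D(p\|q)\ge c\,D_{\mathrm H}(p\|q)$ for all $p,q$.*

For example, $D_{\mathrm{TV}}^2$ is second-order but does not dominate a multiple of $D_{\mathrm H}$. So the maximum in the first bound of (5) cannot be replaced by an average, whatever the coefficient.

## 6 Conclusion

We showed that the Radial objective gives the robustness gap up to an error linear in the average squared Hellinger distance. The divergence, both horizon exponents and both constants are optimal in the sense of Section 5. The two regularizers thus play different roles: Radial measures the first-order loss, and an SA-Reg penalty controls the remainder. We did not evaluate the resulting surrogates experimentally. The best constant in Theorem 5, which lies in $[e,4]$, remains open.

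# Technical Appendix

## A Background and Lemmas

We use two standard facts. First, for numbers $p,q\ge0$ and $w>0$, the inequality $2\sqrt{pq}\le p/w+qw$ gives

$$
p(1-1/w)+q(1-w)\le(\sqrt p-\sqrt q)^2.\tag{10}
$$

Second, if $W$ is bounded and $W(s)\le c(s)+\gamma\,\mathbb E_{a\sim\pi,\,s'\sim P}W(s')$ for all $s$, then iterating gives

$$
\mathbb E_{\rho_0}W\le\frac{\mathbb E_{d^\pi}c}{1-\gamma}.\tag{11}
$$

**Lemma 1.** *Let $g:\mathcal S\to\mathbb R$, and let $\psi$ be convex on $I=[\min g,\max g]$. Suppose that for all $s$ and all $u:\mathcal A\to I$,*

$$
\psi\big(\mathbb E_{\pi'(\cdot|s)}u\big)\le\mathbb E_{\pi(\cdot|s)}\psi(u)+c(s).
$$

*Then $\psi(\mathbb E_{d^{\pi'}}g)\le\mathbb E_{d^\pi}[\psi(g)+\Gamma c]$.*

*Proof.* Let $U(s)=(1-\gamma)\mathbb E_{\pi'}[\sum_t\gamma^tg(s_t)\mid s_0=s]\in I$. Then $U(s)=(1-\gamma)g(s)+\gamma\,\mathbb E_{a\sim\pi'}\mathbb E_{s'}U(s')$. Use convexity, then the hypothesis with $u(a)=\mathbb E_{s'}U(s')$, then Jensen's inequality over $s'$:

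$$
\psi(U(s))\le(1-\gamma)\psi(g(s))+\gamma c(s)+\gamma\,\mathbb E_{a\sim\pi,\,s'}\psi(U(s')).
$$

Now apply (11) and $\psi(\mathbb E_{d^{\pi'}}g)=\psi(\mathbb E_{\rho_0}U)\le\mathbb E_{\rho_0}\psi(U)$. □

The choice $\psi(u)=u$ recovers the bound of Achiam et al. in (5). The next lemma supplies the potential for the Hellinger distance.

**Lemma 2.** *For all $b,m>0$, there is a convex function $\psi$ on $(-\infty,b]$ such that*

*(i) $u\le\psi(u)\le u+u^2/m$ for all $u\le b$;*

*(ii) $\psi(\mathbb E_qu)\le\mathbb E_p\psi(u)+(m+eb)D_{\mathrm H}(p\|q)$ for all distributions $p,q$ and all $u:\mathcal A\to(-\infty,b]$.*

*Proof.* If $\psi$ works for $(b,m)$, then $\lambda\psi(\cdot/\lambda)$ works for $(\lambda b,\lambda m)$. We may therefore assume $m+eb=1$. Let $M=m+b$.

**Case 1: $b\le(e-2)m$.** Take

$$
\psi(u)=\frac{M^2}{M-u}-M=u+\frac{u^2}{M-u}.
$$

This function is convex and satisfies (i). Put $\bar u=\mathbb E_qu$ and $w=(M-u)/(M-\bar u)$, so that $\mathbb E_qw=1$. Summing (10) over actions gives

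$$
\psi(\bar u)-\mathbb E_p\psi(u)=\frac{M^2}{M-\bar u}\,\mathbb E_p[1-1/w]\le\frac{M^2}mD_{\mathrm H}(p\|q).
$$

Since $M^2/m=m+2b+b^2/m\le m+eb$, (ii) follows.

**Case 2: $b>(e-2)m$.** Here $m<(e-1)^{-2}$, and so $M=(1+(e-1)m)/e<1/(e-1)$. Put $\beta=m/4<0.085$ and

$$
F(x)=\frac{(x+\beta)e^{-x}-\beta}{1-\beta},\qquad-\beta\le x\le1-\beta.
$$

Then $F'(x)=(1-\beta-x)e^{-x}/(1-\beta)$. Thus $F$ is increasing and concave, with $F(0)=0$ and $F'(0)=1$. Moreover,

$$
F(1-\beta)\ge\frac{1+\beta-e\beta}e>\frac{1-4\beta}e=b.
$$

With $u_0=F(-\beta)$, define $\psi(u)=F^{-1}(\max\{u,u_0\})$ for $u\le b$. This function is convex and nondecreasing, with values in $[-\beta,1-\beta)$. Since $F(x)\le x$, we have $\psi(u)\ge u$.

*Property (ii).* Replacing $u$ by $\max\{u,u_0\}$ leaves the right side unchanged and cannot decrease the left side. So assume $u\ge u_0$. Put $x=\psi(u)$, $y=\psi(\mathbb E_qu)$, $t=x-y>-1$ and $w=1/(1+t)$. Using $x+\beta\ge0$ and $e^{-t}\le1/(1+t)$,

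$$
\begin{aligned}
(1-\beta)e^y\big(F(x)-F(y)\big)&=(x+\beta)e^{-t}-(y+\beta)\\
&\le\frac{x+\beta}{1+t}-(y+\beta)=(1-\beta-y)(1-w).
\end{aligned}
$$

The left side has mean zero under $q$, and $1-\beta-y>0$. Hence $\mathbb E_q[1-w]\ge0$. By (10),

$$
y-\mathbb E_px=\mathbb E_p[1-1/w]\le D_{\mathrm H}(p\|q).
$$

*Upper bound in (i).* For $u\le u_0$, we have $\psi(u)=-m/4\le u+u^2/m$. On $[u_0,b]$, the second derivative

$$
\psi''(F(x))=(1-\beta)^2e^{2x}\,\frac{2-\beta-x}{(1-\beta-x)^3}
$$

is increasing. So $(\psi(u)-u)/u^2=\int_0^1(1-\theta)\psi''(\theta u)\,d\theta$ is increasing as well. It therefore suffices to show that $x_b=\psi(b)$ satisfies $x_b\le b+b^2/m$.

For $x\ge0$, we have $1-(1+x)e^{-x}\le x^2/2$. As $\beta/(1-\beta)<1/10$, this gives

$$
F(x)=xe^{-x}-\frac\beta{1-\beta}\big(1-(1+x)e^{-x}\big)\ge xG(x),\qquad G(x)=e^{-x}-\frac x{20}.\tag{12}
$$

Note that $G(0.7)>0.46$.

- If $x_b>0.7$, then $b\ge F(0.7)>0.32$ and $m=1-eb<0.14$. Hence $b+b^2/m>1>x_b$.
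- If $x_b\le0.7$, consider $(1+(e-1)x)G(x)=(1+(e-1)x)\,e^{-x}\,(1-xe^x/20)$. Each factor is positive and log-concave on $[0,0.7]$. The product equals $1$ at $0$ and exceeds $2.2\cdot0.46>1$ at $0.7$, so it is at least $1$ on the whole interval. Therefore
$$
b=F(x_b)\ge\frac{x_b}{1+(e-1)x_b}\ge\frac{x_b}{1+x_b/M}.
$$
Rearranging gives $x_b\le bM/m=b+b^2/m$. □

## B Theoretical Proofs

### B.1 Proof of Theorem 2: Distribution Shift

By continuity, we may assume $b>0$. For each $m>0$, Lemmas 1 and 2 give

$$
\mathbb E_{d^{\pi'}}g\le\psi(\mathbb E_{d^{\pi'}}g)\le\mathbb E_{d^\pi}g+\frac vm+\Gamma(m+eb)\bar D_{\mathrm H}.
$$

Taking the infimum over $m$ proves (7).

For (8), let $M=m+b$ and use the convex function $\psi(u)=-M\log(1-u/M)$. Since $\psi(0)=0$ and $\psi'(u)-1=u/(M-u)$, we have $u\le\psi(u)\le u+u^2/(2m)$ for $u\le b$. For $w=1-u/M$, Jensen's inequality gives $\mathbb E_p\log w\le D_{\mathrm{KL}}(p\|q)+\log\mathbb E_qw$. So Lemma 1 applies with $c(s)=MD_{\mathrm{KL}}[s]$, and

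$$
\mathbb E_{d^{\pi'}}g\le\mathbb E_{d^\pi}g+\frac v{2m}+\Gamma(m+b)\bar D_{\mathrm{KL}}.
$$

Taking the infimum over $m$ proves (8). □

### B.2 Proof of Theorem 3: Radial

Apply Theorem 2 to $g=\ell$ and to $g=-\ell$, with $b=\xi$. By (1) and (2), $v\le\sigma^2\bar D_{\mathrm H}$ and $v\le\sigma^2\bar D_{\mathrm{KL}}/2$. With (3), this gives

$$
(1-\gamma)|\mathcal E|\le\big(2\sigma\sqrt\Gamma+e\Gamma\xi\big)\bar D_{\mathrm H},\qquad(1-\gamma)|\mathcal E|\le\big(\sigma\sqrt\Gamma+\Gamma\xi\big)\bar D_{\mathrm{KL}}.
$$

Dividing by $1-\gamma$ completes the proof. □

### B.3 Proof of Theorem 4: Statewise Bound

The case $A_{\max}=0$ is trivial, so rescale the rewards to make $A_{\max}=1$. Take $\psi$ from Lemma 2 with $b=m=1$. This is the function of Case 2, rescaled by $1+e<3.72$, so $\psi\ge-1/4$. By (12), $F(0.43)>0.27>1/(1+e)$, so $\psi(1)\le0.43(1+e)<1.6$.

The range of $\psi$ thus has length at most $1.85$, and

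$$
\psi(\mathbb E_qu)\le\mathbb E_q\psi(u)\le\mathbb E_p\psi(u)+1.85D_{\mathrm{TV}}(p\|q).
$$

Combine this with Lemma 2 and apply Lemma 1 to $g=\pm\ell$:

$$
(1-\gamma)|\mathcal E|\le\mathbb E_{d^\pi}\big[\ell^2+\Gamma\min\{1.85D_{\mathrm{TV}},\,3.72D_{\mathrm H}\}\big].
$$

Since $|\ell|\le\min\{1,2D_{\mathrm{TV}}\}$, we have $\ell^2\le\min\{2D_{\mathrm{TV}},4D_{\mathrm H}\}$. For $\gamma\ge0.95$ we have $\Gamma\ge19$, so $2+1.85\Gamma\le2\Gamma$ and $4+3.72\Gamma\le4\Gamma$. The integrand is therefore at most $2\Gamma\min\{D_{\mathrm{TV}},2D_{\mathrm H}\}$. Finally, $2\Gamma/(1-\gamma)=\alpha^A$. □

### B.4 Proof of Theorem 5: Reward Range

Replacing $R$ by $r_f$, or adding a constant to it, changes neither $A^\pi$ nor $J(\pi)-J(\pi')$. If $r_f$ is constant, then $\mathcal E=0$. Otherwise, after rescaling, we may assume that the reward is $(1-\gamma)z(s,a)$ with $\min z=\frac12$ and $\max z=\frac32$. All value functions then lie in $[\frac12,\frac32]$, and we must show $|\mathcal E|\le4\bar D_{\mathrm H}/(1-\gamma)$.

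We use the classical inequality

$$
\log\omega\le\frac{(\omega-1)(\omega+5)}{4\omega+2}\qquad(\omega>0).
$$

It holds because the right side minus the left side vanishes at $1$ and has derivative $(\omega-1)^3/(\omega(2\omega+1)^2)$. Multiply (10) by $(\omega+5)/3$ and take $w=(4\omega+2)/(\omega+5)$. This yields

$$
p\log\omega-q(\omega-1)\le\frac{\omega+5}3(\sqrt p-\sqrt q)^2.\tag{13}
$$

Let $\Psi(x,y)=x\log(x/y)$. It is jointly convex, vanishes when $x=y$, and satisfies $\Psi(x,y)\ge x-y$. Put $W(s)=\Psi(V^\pi(s),V^{\pi'}(s))$. Fix $s$ and write

$$
p=\pi(\cdot|s),\quad q=\pi'(\cdot|s),\quad X_a=Q^\pi(s,a),\quad Y_a=Q^{\pi'}(s,a),\quad\omega_a=\frac{Y_aV^\pi(s)}{X_aV^{\pi'}(s)}.
$$

Then $W(s)-\mathbb E_p\Psi(X,Y)=\mathbb E_p[X\log\omega]$. Also $\mathbb E_q[X\omega]=V^\pi(s)$, so $\ell(s)=\mathbb E_q[X(\omega-1)]$. Since $X_a\omega_a\le\frac92$ and $5X_a\le\frac{15}2$, inequality (13) gives

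$$
W(s)-\mathbb E_p\Psi(X,Y)-\ell(s)\le\sum_aX_a\frac{\omega_a+5}3(\sqrt{p_a}-\sqrt{q_a})^2\le4D_{\mathrm H}[s].
$$

The Bellman equations read $(X_a,Y_a)=(1-\gamma)(z,z)+\gamma\,\mathbb E_{s'}(V^\pi(s'),V^{\pi'}(s'))$, with $z=z(s,a)$. By convexity, $\Psi(X_a,Y_a)\le\gamma\,\mathbb E_{s'}W(s')$. Hence (11) gives

$$
J(\pi)-J(\pi')\le\mathbb E_{\rho_0}W\le\frac{\mathbb E_{d^\pi}\ell+4\bar D_{\mathrm H}}{1-\gamma}.
$$

This bounds $\mathcal E$. Replacing $(R,f)$ by $(-R,-f)$ bounds $-\mathcal E$. □

### B.5 Proof of Corollary 2: Constraint Surrogates

For each adversary $h$, Theorem 3 applied to $(\pi_k,\pi^h)$ places $J(\pi^h)-J(\pi_k)$ between the two numbers

$$
\mathbb E_{s\sim d^{\pi_k}}\left[\frac{a_\pi(s,h(s))}{1-\gamma}\pm\alpha_\pi D_\pi(s,h(s))\right].
$$

The smaller number is at least $\mathcal C^-(\pi)$ for every $h$. The larger one equals $\mathcal C^+(\pi)$ for $h=\hat h$. To bound the width, evaluate the bracket in $\mathcal C^+$ at the minimizer for $\mathcal C^-$. □

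### B.6 Proof of Theorem 6: Optimal Constants

Any pair $\pi,\pi'$ can be embedded in an SA-MDP. Place the states on the real line at spacing $10\epsilon$. Give each state $s$ an unreachable, absorbing, zero-reward twin at distance $\epsilon$, where $\pi$ plays $\pi'(\cdot|s)$. This does not change $\mathcal E$, $\sigma$, $\xi$ or $\bar D$. At each original state, the adversary now chooses between $\pi(\cdot|s)$ and $\pi'(\cdot|s)$. In each example below, we check that always choosing $\pi'$ is optimal.

**Part 1.** The states are the strings $z\in\{\pm1\}^t$ with $0\le t\le N$, and the process starts at the empty string. For $t<N$, action $a\in\{\pm1\}$ appends $a$ and pays $-a$. The leaves are absorbing with zero reward, and both policies agree there.

Let $\pi$ be uniform. Then $V^\pi=0$, $A^\pi(z,a)=-a$ at internal nodes, and $\sigma=2$. Put $\eta=\Gamma^{-1/2}<1$. For small $\theta>0$, define at internal nodes

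$$
w(z)=\prod_i(1+\eta z_i)>0,\qquad\pi'(a|z)=\frac{1+a\theta w(z)}2.
$$

We fix $N$ and let $\theta\to0$. Since $V^{\pi'}=O(\theta)$, we have $Q^{\pi'}(z,+1)<Q^{\pi'}(z,-1)$ at internal nodes. As $\pi'$ puts more mass on $+1$ than $\pi$ does, it satisfies the adversary's Bellman optimality equation. So $\pi'=\pi^{\mathrm{wc}}$.

At internal nodes $\ell=\theta w$, so $\xi=O(\theta)$. Write $w_t=w(s_t)$. Under $\pi$, we have $\mathbb Ew_t=1$ and $\mathbb Ew_t^2=(1+\eta^2)^t=\gamma^{-t}$. Up to $O(\theta^3)$, we have $D_{\mathrm H}[z]=\theta^2w^2/4$ and $D_{\mathrm{KL}}[z]=\theta^2w^2/2$. Hence

$$
\bar D_{\mathrm H}=\tfrac14(1-\gamma)N\theta^2+O(\theta^3),\qquad\bar D_{\mathrm{KL}}=\tfrac12(1-\gamma)N\theta^2+O(\theta^3).
$$

Under $\pi'$, we have $\mathbb Ew_{t+1}=\mathbb Ew_t+\eta\theta\,\mathbb Ew_t^2$. Thus $\mathbb E_{\pi'}w_t=1+\eta\theta\sum_{i<t}\gamma^{-i}+O(\theta^2)$. By (3),

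$$
\mathcal E=\theta\sum_{t<N}\gamma^t(\mathbb E_{\pi'}w_t-1)=\sqrt\Gamma\,\theta^2\sum_{t<N}(1-\gamma^t)+O(\theta^3).
$$

Letting $\theta\to0$ and then $N\to\infty$ gives

$$
\frac{\mathcal E}{\bar D_{\mathrm H}}\to\frac{2\sqrt\gamma\,\sigma}{(1-\gamma)^{3/2}},\qquad\frac{\mathcal E}{\bar D_{\mathrm{KL}}}\to\frac{\sqrt\gamma\,\sigma}{(1-\gamma)^{3/2}}.
$$

The term with $c_2$ in (9) vanishes in the first limit, which proves part 1.

We also verify the comparison stated after Theorem 6. For fixed $\gamma$, the error $\mathcal E$ is of order $N\theta^2$. The bound (4) is of order $\theta$. Both bounds in (5) are of order at least $(1+\eta)^{N-1}\theta^2$. For (6), the two constant policies have returns that differ by $2(1-\gamma^N)/(1-\gamma)$, so $\operatorname{span}(r_f)\ge2(1-\gamma^N)$ for every $f$. In the limit, (6) therefore exceeds $\mathcal E$ by a factor of at least $(\gamma(1-\gamma))^{-1/2}$.

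**Part 2.** We use a chain that ends in a trap, as in lower bounds for imitation learning [17], with exit probabilities tuned to produce the constant $e$.

The process starts at state $0$. At each state $i\in\{0,\dots,N\}$, the agent either exits to an absorbing zero-reward state or continues to $i+1$. State $N+1$ is an absorbing trap with two actions, paying $0$ and $-1$. All other rewards are zero. In the trap, $\pi$ takes the first action and $\pi'$ the second. At state $N$, $\pi$ exits and $\pi'$ continues. The policies agree after exiting.

Fix $T>0$ and $x_0\in(0,1)$. Let $x(t)\in(0,1)$ solve $x'=x(1-x)$ with $x(0)=x_0$, and put $\delta=T/N<1$. At a state $i<N$, $\pi$ exits with probability $\delta$, and $\pi'$ exits with probability $\delta(1-x(i\delta))^2$. Choosing $\pi'$ everywhere maximizes both the probability of reaching the trap and the loss there, so $\pi'=\pi^{\mathrm{wc}}$.

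Here $V^\pi=0$, $\sigma=\xi=1$, and $\ell$ is the indicator of the trap, which $\pi$ never reaches. As $\gamma\to1$,

$$
(1-\gamma)\mathcal E\to Z_N=\prod_{i<N}\big(1-\delta(1-x(i\delta))^2\big),
$$

$$
\frac{\bar D_{\mathrm H}}{1-\gamma}\to K_N=\sum_{i<N}(1-\delta)^i\big(\delta\,x(i\delta)^2+O(\delta^2)\big)+2(1-\delta)^N.
$$

Multiplying (9) by $1-\gamma$ and letting $\gamma\to1$ gives $Z_N\le c_2K_N$.

Now let $N\to\infty$. We have $(\log x-x)'=(1-x)^2$, $(e^{-t}x)'=-e^{-t}x^2$ and $xe^{-x}\le1/e$. Therefore

$$
Z_N\to\exp\Big(-\int_0^T(1-x)^2dt\Big)=\frac{x_0e^{-x_0}}{x(T)e^{-x(T)}}\ge x_0e^{1-x_0},
$$

$$
K_N\to\int_0^Te^{-t}x^2\,dt+2e^{-T}\le x_0+2e^{-T}.
$$

Letting $T\to\infty$ gives $c_2\ge e^{1-x_0}$, and letting $x_0\to0$ gives $c_2\ge e$. Since $\operatorname{span}(r_0)=1$, the same argument applies to the constant in Theorem 5.

For the KL divergence, take $N=0$ and let $\pi'$ continue with probability $\theta$. The limit $\gamma\to1$ in (9) gives $\theta\le-c_2\log(1-\theta)$. Letting $\theta\to0$ gives $c_2\ge1$. □

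### B.7 Proof of Proposition 1: Optimal Divergence

Fix $p$ and $q$. Put $\lambda=\min\{\frac12,\frac1{2\alpha K}\}$ and, with the convention $0/0=0$,

$$
t_a=\lambda\,\frac{q_a-p_a}{q_a+p_a},\qquad S=\sum_a\frac{(q_a-p_a)^2}{q_a+p_a}\ge D_{\mathrm H}(p\|q).
$$

At the initial state, $\pi$ plays $p$, $\pi'$ plays $q$, and action $a$ leads with zero reward to an absorbing state $s_a$. That state has two actions, paying $-1$ and $+1$. There $\pi$ is uniform, and $\pi'$ takes the first action with probability $(1+t_a)/2$.

Then $V^\pi=0$ and $\ell(s_a)=t_a$, so $\mathcal E=\Gamma\lambda S$ by (3). Since $\sum_ap_at_a^2\le\lambda^2S$, the hypothesis gives

$$
\Gamma\lambda S\le\alpha(1-\gamma)D(p\|q)+\alpha\gamma K\lambda^2S\le\alpha D(p\|q)+\tfrac12\Gamma\lambda S.
$$

Hence $D(p\|q)\ge\frac{\Gamma\lambda}{2\alpha}D_{\mathrm H}(p\|q)$. □
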